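# Limits of Feedback Scheduling for Multivariable Digital Control Systems with Uncertain Timing

Claude

*Autonomous unpublished manuscript*

**Abstract.** When many sensors and actuators share a processor or bus, only a few of them can have tight timing windows at once. A feedback scheduler redistributes the windows in every period according to the system state. We bound how much this can improve the worst-case stability of linear loops in which sensors may be read early and actuators updated late, independently within their windows.

If any scheduler achieves a decay factor $\rho<1$, then a fixed priority order is stabilizing on a platform that is $O(D^4/(1-\rho)^3)$ times faster. Such an order can be found by convex optimization. The factor contains no further dependence on the number of sensors, actuators or states. For integrator chains, $D$ is the length of the longest chain. For other plants it is a Taylor order, linear in the product of plant speed and window length, and logarithmic in the system norms and in the inverse perturbation tolerance of the scheduler.

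For schedulers certified by Lyapunov–Metzler inequalities with diagonal multipliers, the factor $\mathrm e\approx2.718$ suffices and is optimal. For general schedulers no constant suffices: the factor must grow at least like $(1-\rho)^{-1/2}$, up to a logarithm.

**Keywords:** Sampled-Data Systems, Jitter, Feedback Scheduling, Priority Assignment, Speedup Factor, Common Quadratic Lyapunov Function

## 1 Introduction

A digital controller is usually designed as if all sensors were read and all actuators written at the same clock tick. A shared processor or bus serves one channel after another and promises each only a timing window near the tick. Gaukler, Roppenecker and Ulbrich [GRU20] showed how to verify stability once these windows are given, and suggested giving priority to the most sensitive channels. This raises the question of how the windows should be handed out.

The simplest policy is a fixed priority order. The most powerful is feedback scheduling, which chooses a new order in each period with full knowledge of the state. Its potential looks large. With $N$ equal jobs, the first window is $N$ times shorter than the last, and the scheduler can always give it to the most strongly excited channel. The obvious comparison therefore leaves room for a gain proportional to $N$.

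We show that, for worst-case stability at a given decay factor $\rho$ and Taylor order $D$, the gain is bounded independently of $N$. Our setting is that of [GRU20], with sensor windows before the tick and actuator windows after it. As is customary in scheduling theory [KP00], we measure the gain by the speedup that the simpler policy needs.

A speedup of $O(D^4/(1-\rho)^3)$ is enough against every scheduler, and a polynomial dependence on $1/(1-\rho)$ is unavoidable. Against schedulers with a Lyapunov–Metzler certificate and diagonal multipliers, the optimal speedup is exactly $\mathrm e$.

## 2 Related Work

The analysis in [GRU20] treats fixed, individual windows. Timing contracts are synthesized in [AGD17] for loops with one sampling and one actuation instant per period. Run-time adaptation has a long history in control–scheduling codesign [CEBÅ02, XS08]. Examples with stability guarantees are the try-once-discard protocol [WYB02], state-dependent priorities [CBDR17] and convergence rate abstractions [GRUR19]. These works give sufficient conditions for particular schedulers. Our question requires a condition that every successful scheduler must satisfy.

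For switched systems without uncertainty, Lyapunov–Metzler inequalities yield state-dependent switching rules [GC06]. Their feasibility implies that a periodic switching sequence is also stabilizing, although general state feedback is stronger than periodic switching [FGJ16]. With uncertain timing, the problem becomes a matrix multiplication game. Such games are undecidable in general and have been solved for nonnegative matrices with independently chosen rows [ACD+16]. Our matrices have arbitrary signs. We know of no earlier dimension-free comparison between adaptive and fixed timing windows.

Several of our tools adapt known ideas.

- Lemma 4.1 is the convexity of scaled norms [SO90].
- Lemma 7.1 is a logarithmic form of Grothendieck's theorem in the spirit of Maurey [Mau74], proved by the classical truncation of Gaussian variables.
- Lemma 7.2 uses harmonic measure and Mahler's coefficient bound.
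- Lemma 8.1 is a signed counterpart of an inequality of Friedland and Karlin for nonnegative matrices [FK75].
- Lemma 10.1 is a logarithmic version of ordering jobs by relaxed completion times [HSSW97].

## 3 Problem Statement

**System Model:** As in [GRU20], the plant $\dot x_{\mathrm p}=A_{\mathrm p}x_{\mathrm p}+B_{\mathrm p}u$, $y=C_{\mathrm p}x_{\mathrm p}$ is connected to a given controller
$$x_{\mathrm d,k+1}=A_{\mathrm d}x_{\mathrm d,k}+B_{\mathrm d}y_k,\qquad u_k=C_{\mathrm d}x_{\mathrm d,k}$$
with period $T$ and zero-order hold. Several loops on one platform are the block-diagonal special case.

Some sensors and actuators may be timed exactly at $kT$. The other $N$ are called *channels*. In period $k$, a sensor channel $\alpha$ is read at $kT-\delta_{k,\alpha}$ and an actuator channel is updated at $kT+\delta_{k,\alpha}$, where
$$0\le\delta_{k,\alpha}\le w_{k,\alpha}\le J<T/2 .$$
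Every combination of deviations within the windows $w_k$ is admissible.

Let $x_k\in\mathbb R^n$ collect plant state, controller state, measurement buffer and held input at time $kT-T/2$, just after the controller update. Then $x_{k+1}=A(\delta_k)x_k$.

**Platform Model:** A platform is a nonempty set $\mathcal W\subset(0,J]^N$ of window vectors that it can guarantee.

Our main example is the *single server* $\mathcal W_h$, on which channel $\alpha$ needs time $h_\alpha>0$. A priority order ranks the sensors and, separately, the actuators. Higher priority means service closer to the tick. The order provides the windows
$$w_\alpha=\sum_{\beta\preceq\alpha}h_\beta ,$$
summed over the channels of the same kind with at least the priority of $\alpha$. The set $\mathcal W_h$ consists of these vectors for all orders. A *speedup* $K$ divides all $h_\alpha$ by $K$.

**Definition 3.1.** A *scheduler* is any map from the history $(x_0,\delta_0,\dots,\delta_{k-1},x_k)$ to $w_k\in\mathcal W$. It *achieves $\rho$ with tolerance $\varepsilon\ge0$* if $\limsup_k|x_k|^{1/k}\le\rho$ on every run of
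$$x_{k+1}=A(\delta_k)x_k+d_k,\qquad 0\le\delta_k\le w_k,\quad |d_k|\le\varepsilon|x_k| ,$$
from every initial state.

No continuity, finite memory or computability is assumed. A scheduler that copes with the symmetric windows $[-w_\alpha,w_\alpha]$ also copes with ours, so our hypotheses cover it. The fixed windows that we construct are always one-sided.

**Goal:** Knowing only that some scheduler achieves $\rho<1$, we want to find a fixed order that is stabilizing at a bounded speedup.

## 4 Preliminaries and Notation

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the spectral norm and $\rho\{\cdot\}$ for the spectral radius. For $P\succ0$, let $|x|_P^2=x^\top Px$, with induced matrix norm $\|\cdot\|_P$. Square roots of matrices are symmetric.

Inequalities, products, powers and logarithms of vectors are taken entrywise. In a matrix product, $\mathrm e^{s}$ means $\operatorname{diag}(\mathrm e^{s_i})$ for a vector $s$. The $i$-th row of $V$ is $V_i$. Terms of weight zero are omitted from weighted sums of logarithms.

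The *geometric hull* of a platform is
$$\operatorname{geo}\mathcal W:=\exp(\operatorname{conv}\log\mathcal W).$$

**Lemma 4.1.** Let $M\ne0$ be a complex matrix. The function $(H,H')\mapsto\log\|\mathrm e^{H}M\mathrm e^{H'}\|$ is convex when $H$ and $H'$ each range over a linear space of commuting real symmetric matrices.

*Proof.* At the midpoint of $(H_0,H_0')$ and $(H_1,H_1')$, the squared norm is
$$\rho\{\mathrm e^{H_0+H_1}M\mathrm e^{H_0'+H_1'}M^*\}=\rho\{(\mathrm e^{H_0}M\mathrm e^{H_0'})(\mathrm e^{H_1}M\mathrm e^{H_1'})^*\}.$$
This is at most the product of the norms at the endpoints. Continuity gives convexity. ∎

Besides standard convex duality and the operator concavity of the logarithm, we use two known facts.

*Bounded real lemma* [DL99]. Let $\rho\{A\}<1$ and let $B_k,C_k$ be $Q$-periodic. The system $x_{k+1}=Ax_k+B_kv_k$, $z_k=C_kx_k$ has $\ell_2$-gain below one iff there are $Q$-periodic $P_k\succ0$ with
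$$|Ax+B_kv|_{P_{k+1}}^2+|C_kx|^2<|x|_{P_k}^2+|v|^2\qquad\forall (x,v)\ne0 .$$

*Karcher mean* [LP12]. For finitely many $P_i\succ0$ and a probability vector $\pi$, there is $P\succ0$ with $\sum_i\pi_i\log(P^{-1/2}P_iP^{-1/2})=0$.

## 5 Approach

We first state the results and explain how they fit together. The proofs follow in Sections 6–11.

**Discretization (Section 6):** For our windows, the decomposition of [GRU20] has no sensor–actuator cross terms. It takes the form
$$A(\delta)=A_0+\sum_{\alpha}\sum_{r\ge1}\delta_\alpha^rM_{\alpha,r},\qquad \operatorname{rank}M_{\alpha,r}\le1. \tag{1}$$
The terms of order above $D$ have total norm at most
$$\varepsilon_D:=\Gamma\sum_{r>D}\frac{J^r\|A_{\mathrm p}^{r-1}\|}{r!},$$
where
$$\Gamma:=\|\mathrm e^{A_{\mathrm p}T/2}\|\Big(\|B_{\mathrm p}\|(1+\|C_{\mathrm d}\|)+(1+\|B_{\mathrm d}\|)\|C_{\mathrm p}\|(\|A_{\mathrm p}\|+\|B_{\mathrm p}\|)\Big).$$

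**Arbitrary Schedulers:** The main result holds on every platform.

**Theorem 5.1.** Let $0\le\rho<\bar\rho\le1$. Suppose that some scheduler on $\mathcal W$ achieves $\rho$ with tolerance $\varepsilon$, and let $D\ge1$ be an integer with $3\varepsilon_D\le\varepsilon$. Put
$$\theta:=\frac{(\bar\rho-\rho)^3}{1.5\cdot10^6\,D^4}.$$
Then there are $\bar w\in\operatorname{geo}\mathcal W$ and $P\succ0$ such that
$$\|A(\delta)\|_P<\bar\rho\qquad\text{for all }0\le\delta\le\theta\bar w .$$

*Proof.* See Section 8. ∎

The fixed windows $\theta\bar w$ thus admit a common quadratic Lyapunov function. By [GRU20], this also gives exponential stability in continuous time.

**Corollary 5.2 (Fixed Priorities).** If the assumptions of Theorem 5.1 hold on a single server, then some fixed order satisfies $\|A(\delta)\|_P<\bar\rho$ for a common $P\succ0$ and all its timings at speedup $\mathrm e/\theta$. Such an order is obtained by solving a convex program and sorting the solution.

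*Proof.* See Section 10. ∎

If $A_{\mathrm p}^D=0$, then $\varepsilon_D=0$. In this case tolerance zero suffices, and the bound does not depend on any system norm. In general $\varepsilon_D\le\Gamma J\,2^{-D}\mathrm e^{2J\|A_{\mathrm p}\|}$, so for $\varepsilon>0$ one can choose
$$D\le1+3J\|A_{\mathrm p}\|+\max\{0,\log_2(3\Gamma J/\varepsilon)\}.$$
Lemma 6.2 converts any uniformly exponentially stabilizing scheduler into one with an explicit positive tolerance.

**Difficulty:** A scheduler can react differently to $x$, $x'$ and $x+x'$. There is consequently no superposition principle, and stability need not come from a norm. To defeat all schedulers, the timing must keep many signals large at once, although their contributions may cancel.

We achieve this with a weighted geometric mean of predicted signal values. If no fixed windows can be certified, convex duality supplies weights for which this mean can be made to decay more slowly than $\rho^k$, whatever the scheduler does.

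**Certified Schedulers:** Keep the terms with $r\le D$ in (1), and cover the others by auxiliary channels of degree one whose windows equal 1 (Section 6). This gives the *polynomial model*
$$\hat A(\delta)=A_0+BW(\delta)C,\qquad W(\delta):=\operatorname{diag}(\delta_\alpha^r)_{a=(\alpha,r)}, \tag{2}$$
with finitely many terms $a=(\alpha,r)$.

A *certificate for $\bar\rho$* consists of finitely many modes $i$ with windows $w^i\in\mathcal W$, matrices $P_i\succ0$, positive diagonal matrices $S_i$ and a row-stochastic matrix $\Pi$, such that
$$\begin{bmatrix}A_0&B\\C&0\end{bmatrix}^{\!\top}\begin{bmatrix}\sum_j\Pi_{ij}P_j&0\\0&S_i^2\end{bmatrix}\begin{bmatrix}A_0&B\\C&0\end{bmatrix}\prec\begin{bmatrix}\bar\rho^2P_i&0\\0&S_i^2W(w^i)^{-2}\end{bmatrix}. \tag{3}$$
These are Lyapunov–Metzler inequalities with diagonal multipliers. Evaluating them at $(x,W(\delta)Cx)$ gives
$$\sum_j\Pi_{ij}|\hat A(\delta)x|_{P_j}^2<\bar\rho^2|x|_{P_i}^2\qquad\text{for }x\ne0,\ -w^i\le\delta\le w^i .$$
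Hence the feedback rule $i=\arg\min_j|x|_{P_j}$ achieves $\bar\rho$. A cyclic permutation $\Pi$ certifies a periodic table.

We call (3) with a single mode and an arbitrary positive window vector the *static test*.

**Theorem 5.3.** If a certificate (3) for $\bar\rho$ exists, then some $\bar w\in\operatorname{geo}\mathcal W$ passes the static test for the same $\bar\rho$. On a single server, a fixed order therefore achieves $\bar\rho$ at speedup $\mathrm e$.

*Proof.* See Section 9 and Lemma 10.1. ∎

**Limits of the Comparison:** The constant $\mathrm e$ cannot be lowered, and the dependence on $\rho$ in Corollary 5.2 cannot be removed.

**Theorem 5.4.** The following examples exist on a single server with equal execution times, with $A_{\mathrm p}=0$ and with only sensors as channels.

(a) For each $1\le K<\mathrm e$, there is a loop with a periodic table certified for some $\bar\rho<1$, for which no fixed order is stabilizing at speedup $K$.

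(b) For each integer $M\ge1$, there is a loop for which a periodic table achieves $\rho=1-1/(16M^2)$, but no fixed order is stabilizing at any speedup
$$1\le K\le\frac{M}{8\log(8M+1)} .$$

*Proof.* See Section 11. ∎

*Remark (Scope).* The constant in Theorem 5.1 is not optimized, so its message is asymptotic. The synthesis does not rely on that constant and can maximize $\theta\le1$ by bisection. All results concern the worst initial state and the worst timing within the windows. They do not limit gains in average performance or from exploiting correlations between event times.

## 6 Discretization

Let
$$\Psi(\delta):=-\int_0^\delta\mathrm e^{A_{\mathrm p}(T/2-\xi)}\,\mathrm d\xi=\mathrm e^{A_{\mathrm p}T/2}\sum_{r\ge1}\frac{(-\delta)^rA_{\mathrm p}^{r-1}}{r!}.$$
A late actuator $i$ withholds its increment $e_i^\top(C_{\mathrm d}x_{\mathrm d}-u)$ for the time $\delta$. An early sensor $j$ misses the integral of $\dot y_j$ over the time $\delta$. The resulting changes of the transition matrix are, respectively,
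$$\begin{bmatrix}\Psi(\delta)B_{\mathrm p}e_i\\0\\0\\0\end{bmatrix}e_i^\top\begin{bmatrix}0&C_{\mathrm d}&0&-I\end{bmatrix},\qquad \begin{bmatrix}0\\B_{\mathrm d}e_j\\e_j\\0\end{bmatrix}e_j^\top C_{\mathrm p}\Psi(\delta)\begin{bmatrix}A_{\mathrm p}&0&0&B_{\mathrm p}\end{bmatrix}.$$
No sensor is read after an actuator update of the same period, so these changes add. This gives (1). Collecting coefficients $|\gamma_\alpha|\le1$ into diagonal matrices shows
$$\Big\|\sum_\alpha\gamma_\alpha M_{\alpha,r}\Big\|\le\Gamma\,\frac{\|A_{\mathrm p}^{r-1}\|}{r!}. \tag{4}$$

We now define the auxiliary channels of (2). If $\varepsilon_D=0$, there are none. Otherwise choose $R\ge D$ with $n\varepsilon_R\le\varepsilon_D$. Since $\varepsilon_{D+j}\le\varepsilon_D(J\|A_{\mathrm p}\|)^j/j!$, it suffices to take $R-D=O(1+J\|A_{\mathrm p}\|+\log n)$. Each of the matrices
$$J^rM_{\alpha,r}\quad(D<r\le R),\qquad \varepsilon_Re_ie_j^\top\quad(1\le i,j\le n)$$
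is multiplied by its own auxiliary parameter. All these matrices have rank at most one, so the model has the form (2).

In the model, window vectors are extended by ones. In particular, $\theta w$ has auxiliary windows $\theta$.

**Lemma 6.1.**

(a) A scheduler that achieves $\rho$ with tolerance $3\varepsilon_D$ also achieves $\rho$ on the model (2).

(b) Let $0<\theta\le1$ and $w\in(0,J]^N$. If $\theta w$ passes the static test, then $\|A(\delta)\|_P<\bar\rho$ for all $0\le\delta\le\theta w$.

*Proof.* (a) By (4), the omitted terms have norm at most $\varepsilon_D$. The auxiliary terms have norm at most $\varepsilon_D+n\varepsilon_R\le2\varepsilon_D$. Every run of the model is therefore a run in Definition 3.1.

(b) For $D<r\le R$ we have $(\delta_\alpha/J)^r\le\theta$. The terms with $r>R$ sum to a matrix with entries of modulus at most $\theta\varepsilon_R$. Thus $A(\delta)$ is a value of the model with auxiliary parameters in $[-\theta,\theta]$. ∎

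**Lemma 6.2.** Suppose a scheduler guarantees $|x_k|\le C_0\rho_0^k|x_0|$ on all unperturbed runs, and let $0<\rho_0<\rho<1$. Put
$$H:=\left\lceil\frac{\log(2C_0)}{\log(\rho/\rho_0)}\right\rceil,\qquad b:=1+\max_{0\le\delta\le J}\|A(\delta)\| .$$
Then some scheduler achieves $\rho$ with tolerance $\varepsilon=\rho^H/(2Hb^H)$.

*Proof.* Restart the given scheduler every $H$ periods. Between restarts, feed it the unperturbed trajectory computed from the observed timings. That trajectory contracts by $\rho^H/2$.

Write $d_k=E_kx_k$ with $\|E_k\|\le\varepsilon\le1$. The perturbed and unperturbed products of $H$ transition matrices differ by at most $H\varepsilon b^{H-1}\le\rho^H/2$. So the true state contracts by $\rho^H$ between restarts. ∎

## 7 Random Timing Without Cancellation

We construct a random timing that excites prescribed signals while barely damaging those that are already large. All integrands below are bounded above, so the expectations exist in $[-\infty,\infty)$.

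**Lemma 7.1.** Let $U$ be a real matrix with rows of norm at most one. There is a random vector $\omega$ with entries in $[-1,1]$ such that, for every real vector $g$,
$$\mathbb E\log|g^\top\omega|\ge\log\frac{|U^\top g|}{96\,\mathrm e}.$$

*Proof.* Put $\Sigma_0=UU^\top$. Given $\Sigma_l$, let $Z_l$ be centered Gaussian with this covariance. Obtain $Y_l$ by clipping its entries to $[-3,3]$, and put
$$\Sigma_{l+1}:=1600\,\mathbb E\,(Z_l-Y_l)(Z_l-Y_l)^\top .$$
A standard normal variable $Z$ satisfies $\mathbb E(|Z|-3)_+^2<4.1\cdot10^{-4}<1/1600$. By induction, all diagonal entries of all $\Sigma_l$ are at most one.

Take copies $Y_{l,j}$ of $Y_l$ and variables $u_{l,j}$ uniform on $[-1,1]$, all independent. Define
$$\omega:=\frac1{12}\sum_{l,j\ge0}2^{-l-j}u_{l,j}Y_{l,j}.$$
Its entries lie in $[-1,1]$.

Fix $g$ and let $s_l^2=g^\top\Sigma_lg$. We may assume $s_0>0$. The $s_l$ are bounded, so some $l$ maximizes $2^{-l}s_l$. For this $l$ we have $2^{-l}s_l\ge s_0$ and $s_{l+1}\le2s_l$. The Gaussian density and Chebyshev's inequality give
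$$\Pr(|g^\top Z_l|<s_l/2)<0.4,\qquad \Pr(|g^\top(Z_l-Y_l)|>s_l/4)\le0.04 .$$
Thus $|g^\top Y_l|\ge s_l/4$ with probability at least $1/2$. The first index $j^*$ with $|g^\top Y_{l,j^*}|\ge s_l/4$ therefore has $\mathbb Ej^*\le1$.

The coefficient of $u_{l,j^*}$ in $g^\top\omega$ has modulus at least $2^{-j^*}s_0/48$. For $u$ uniform on $[-1,1]$ and real $a,a'$, we have $\mathbb E\log|a'+au|\ge\log|a|-1$. Conditioning on all other variables gives
$$\mathbb E\log|g^\top\omega|\ge\log(s_0/48)-\log2-1. \qquad∎$$

**Lemma 7.2.** For $0<c\le1$ there is a random $u\in[0,1]$ such that every polynomial $f(u)=\sum_{r=0}^Df_ru^r$ satisfies
$$\mathbb E\log|f(u)|\ge\log\big(|f_r|(c^2/D)^r\big)-2Dc\qquad(0\le r\le D).$$

*Proof.* Let $Y$ be Cauchy distributed with scale $c$, and put $u=Y^2/(1+Y^2)$. Poisson's formula gives $\mathbb E\log|Y-z|=\log|z+\mathrm ic|$ for $\operatorname{Im}z\ge0$. Hence, for $a,b\ge0$,
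$$\mathbb E\log|a-bY^2|=\log(a+bc^2),\qquad \mathbb E\log(a+bY^2)=2\log(\sqrt a+c\sqrt b).$$
Apply these identities to
$$t-u=\frac{t-(1-t)Y^2}{1+Y^2},\qquad t\ge0 .$$
For both $t\le1$ and $t>1$, the numerator contributes at least $\log\max\{t,c^2\}$. The denominator contributes $2\log(1+c)\le2c$. Since $|z-u|\ge\big||z|-u\big|$, we obtain
$$\mathbb E\log|z-u|\ge\log\max\{|z|,c^2\}-2c\qquad\forall z\in\mathbb C .$$

Factor $f(u)=f_d\prod_{i=1}^d(u-z_i)$ with $d\le D$, and sum this inequality over the roots. The claim follows because Vieta's formulas give
$$|f_r|c^{2r}\le\binom dr|f_d|\prod_i\max\{|z_i|,c^2\}. \qquad∎$$

**Lemma 7.3.** Let $0<\eta\le1$ and $\vartheta:=\eta^2/(46000D^4)$. Let vectors $U_{\alpha,r}$ of norm at most one be given for all channels $\alpha$ and $1\le r\le D$. There is a random vector $\tau$ with entries in $[0,1]$ such that every real polynomial $f(\tau)=f_0+\sum_{\alpha,r}g_{\alpha,r}\tau_\alpha^r$ satisfies
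$$\mathbb E\log|f(\tau)|\ge\log\max\Big\{|f_0|,\ \Big|\sum_{\alpha,r}g_{\alpha,r}\vartheta^rU_{\alpha,r}\Big|\Big\}-\eta .$$

*Proof.* For each $r$, apply Lemma 7.1 to the rows $(U_{\alpha,r})_\alpha$. Write the resulting vector as $\omega_r=\omega_{r,+}-\omega_{r,-}$, using its positive and negative parts. With independent $u_{r,\pm}$ uniform on $[0,1]$, put
$$\zeta:=\frac1{2D}\sum_{r=1}^D\sum_\pm u_{r,\pm}\,\omega_{r,\pm}^{1/r},\qquad \tau:=u\zeta ,$$
where $u$ is an independent variable from Lemma 7.2 with $c=\eta/(2D)$.

Define
$$f_r(\zeta):=\sum_\alpha g_{\alpha,r}\zeta_\alpha^r,\qquad t_r:=\Big|\sum_\alpha g_{\alpha,r}U_{\alpha,r}\Big| .$$
As a polynomial in $u_{r,\pm}$, the function $f_r(\zeta)$ has degree at most $r$. Its $r$-th coefficient is $(2D)^{-r}g_r^\top\omega_{r,\pm}$, where $g_r=(g_{\alpha,r})_\alpha$. For one of the two signs, $|g_r^\top\omega_{r,\pm}|\ge|g_r^\top\omega_r|/2$.

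Moreover, $\int_0^1\log|v-z|\,\mathrm dv\ge-\log(2\mathrm e)$ for all $z\in\mathbb C$. Factoring in the corresponding variable $u_{r,\pm}$ and using Lemma 7.1 yields
$$\mathbb E\log|f_r(\zeta)|\ge\log\frac{t_r}{192\,\mathrm e\,(4\mathrm eD)^r}.$$

Now apply Lemma 7.2 to $f(u\zeta)=f_0+\sum_rf_r(\zeta)u^r$. The case $r=0$ gives the bound $\log|f_0|-\eta$. For $r\ge1$, using $3072\,\mathrm e^2<23000$, we get
$$\mathbb E\log|f(\tau)|+\eta\ge\log\left[\frac{t_r}{192\,\mathrm e}\Big(\frac{\eta^2}{16\mathrm eD^4}\Big)^r\right]\ge\log\big((2\vartheta)^rt_r\big).$$
Finally, $\sum_r\vartheta^rt_r\le\max_r(2\vartheta)^rt_r$. ∎

## 8 From Arbitrary Schedulers to Fixed Windows

### 8.1 An Inequality for Signed Matrices

**Lemma 8.1.** Let $M$ be a real matrix, let $\beta\in\mathbb R$, and let $\mu,\nu$ be probability vectors on its rows and columns such that
$$\log\|\mathrm e^{s'}M\mathrm e^{s}\|\ge\langle\mu,s'\rangle+\langle\nu,s\rangle-\beta\qquad\forall s',s. \tag{5}$$
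Then the rows of $M$ in the support of $\mu$ are nonzero. Moreover, for each vector $t\ge0$ that is positive on the support of $\nu$, there is a matrix $V$ with $|V_j|\le t_j$ and
$$\sum_i\mu_i\log\frac{|(MV)_i|}{\sqrt{\mu_i}}\ge\sum_j\nu_j\log\frac{t_j}{\sqrt{\nu_j}}-\beta .$$

*Proof.* Let the entries of $s',s$ outside the supports tend to $-\infty$. Then (5) holds for the corresponding submatrix. Setting the other rows of $V$ to zero, we may assume $\mu,\nu>0$. No row or column vanishes, since otherwise increasing its entry of $s'$ or $s$ would violate (5).

Maximize $\sum_i\mu_i\log(MXM^\top)_{ii}$ over $X\succeq0$ with $X_{jj}\le t_j^2$. The maximum is finite and attained. Write a maximizer as $X=VV^\top$ and put $y_i=|(MV)_i|>0$.

By first-order optimality, $X$ also maximizes $\operatorname{tr}(QX)$ over this set, with value one, where
$$Q:=M^\top\operatorname{diag}(\mu_i/y_i^2)M .$$
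The constraints are strictly feasible. Semidefinite duality therefore gives a probability vector $\lambda$ with $Q\preceq\operatorname{diag}(\lambda_j/t_j^2)$. Its entries are positive because $Q_{jj}>0$. Equivalently,
$$\big\|\operatorname{diag}(\sqrt{\mu_i}/y_i)\,M\operatorname{diag}(t_j/\sqrt{\lambda_j})\big\|\le1 .$$
Insert these scalings into (5) and use Gibbs' inequality $\sum_j\nu_j\log\lambda_j\le\sum_j\nu_j\log\nu_j$. ∎

### 8.2 Proof of Theorem 5.1

By Lemma 6.1(a), the scheduler achieves $\rho$ on the model (2). Since $\delta=0$ is always admissible, $\rho\{A_0\}\le\rho$.

Put $\eta=(\bar\rho-\rho)/2$ and take $\vartheta$ from Lemma 7.3. Because $\bar\rho\le1$,
$$\bar\rho\,\mathrm e^{-2\eta}>\bar\rho-2\eta=\rho. \tag{6}$$
For $l\ge1$, define
$$G_l:=CA_0^{l-1}B,\qquad p_l:=(\mathrm e^\eta-1)\mathrm e^{-\eta l},\qquad \gamma_l:=\sqrt{p_l}\,(\mathrm e^\eta/\bar\rho)^l .$$
The $p_l$ sum to one. Brackets $[\,\cdot\,]_{l=1}^L$ denote vertical stacking.

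**Claim.** For every $L\ge1$ there are $s$ and $\bar w\in\operatorname{geo}\mathcal W$ with
$$\Big\|\big[\gamma_l\,\mathrm e^sG_lW(\vartheta\bar w)\mathrm e^{-s}\big]_{l=1}^L\Big\|<1. \tag{7}$$

We assume that the claim fails for some $L$ and construct a run that defeats the scheduler.

**Weights.** The matrix $M=[\gamma_lG_l]_{l=1}^L$ is then nonzero. The function $F(s',s)=\log\|\mathrm e^{s'}M\mathrm e^s\|$ is convex by Lemma 4.1 and nondecreasing in each coordinate. The open convex set $\{F<0\}$ is disjoint from the convex set of all points
$$\Big((s,\dots,s),\ \big(r\log(\vartheta\bar w_\alpha)-s_a\big)_{a=(\alpha,r)}\Big),\qquad \bar w\in\operatorname{geo}\mathcal W .$$
Choose a nonzero linear functional $(\mu,\nu)$ that is at most some $\beta$ on the first set and at least $\beta$ on the second.

Monotonicity forces $\mu,\nu\ge0$. Since $s$ is unrestricted in the second set, $\nu_a=\sum_l\mu_{l,a}$. We can thus normalize both to be probability vectors.

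Subtracting a constant from all entries of $s'$ subtracts the same constant from $F$. The bound on the first set therefore implies (5). The bound on the second set gives
$$\sum_{a=(\alpha,r)}\nu_a\,r\log(\vartheta w_\alpha)\ge\beta\qquad\forall w\in\mathcal W. \tag{8}$$

**Potential.** For $0\le l\le L$, let
$$z_{l,a}(x):=(CA_0^lx)_a,\qquad m_{l,a}:=\sum_{l<l'\le L}\mu_{l',a},$$
and define
$$\Phi(x):=\sum_{l=0}^{L-1}\sum_am_{l,a}\log|z_{l,a}(x)| .$$
The weights satisfy $m_{0,a}=\nu_a$, $m_{L,a}=0$ and $m_{l-1,a}=m_{l,a}+\mu_{l,a}$. Their sum is $\bar l:=\sum_{l,a}l\mu_{l,a}\ge1$, so
$$\Phi(x)\le\bar l\log|x|+\text{const}. \tag{9}$$

If $m_{l,a}>0$, then by Lemma 8.1 row $a$ of $G_{l'}$ is nonzero for some $l'>l$. Hence $z_{l,a}$ is a nonzero linear form. It follows that some $x_0$ has $\Phi(x_0)>-\infty$.

**One period.** Fix $x$ with $\Phi(x)>-\infty$ and any $w\in\mathcal W$. Apply Lemma 8.1 with $t_a=(\vartheta w_\alpha)^r|z_{0,a}(x)|$. Write the rows of the resulting matrix as
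$$V_a=(\vartheta w_\alpha)^rz_{0,a}(x)\,U_a,\qquad |U_a|\le1 .$$
Using (8) and the definition of $\gamma_l$, we obtain
$$\sum_{l,a}\mu_{l,a}\log|(G_lV)_a|\ge\sum_a\nu_a\log|z_{0,a}(x)|+\bar l\log(\bar\rho\mathrm e^{-\eta})+\frac12\sum_{l,a}\mu_{l,a}\log\frac{\mu_{l,a}}{\nu_ap_l}. \tag{10}$$
The last sum is nonnegative by Gibbs' inequality.

Take $\tau$ from Lemma 7.3 for the vectors $U_a$, using zero vectors for absent terms. Choose the admissible timing $\delta=w\tau$ and let $x^+=\hat A(\delta)x$. For $1\le l\le L$,
$$z_{l-1,a}(x^+)=z_{l,a}(x)+\sum_{b=(\alpha,r)}(G_l)_{ab}\,w_\alpha^rz_{0,b}(x)\,\tau_\alpha^r .$$
Lemma 7.3 therefore gives
$$\mathbb E\log|z_{l-1,a}(x^+)|\ge\log\max\{|z_{l,a}(x)|,\ |(G_lV)_a|\}-\eta .$$

Use the first alternative with weight $m_{l,a}$ and the second with weight $\mu_{l,a}$. Summing over $l,a$ and inserting (10) yields
$$\mathbb E\,\Phi(x^+)\ge\Phi(x)+\bar l\log(\bar\rho\mathrm e^{-2\eta}).$$
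At least one admissible $\delta$ satisfies this inequality without the expectation.

This holds for every window vector that the scheduler may announce. Starting at $x_0$ and repeating the choice gives, by (9) and (6), a run with
$$\liminf_k|x_k|^{1/k}\ge\bar\rho\mathrm e^{-2\eta}>\rho .$$
This contradiction proves the claim.

**Lyapunov function.** Let $d$ be the degree of the minimal polynomial of $A_0$, and write
$$A_0^{l-1}=\sum_{j=1}^d\chi_{l,j}A_0^{j-1}.$$
The coefficients depend linearly on $A_0^{l-1}$, so $\sum_l\bar\rho^{-l}|\chi_{l,j}|<\infty$. Choose $L\ge d$ with
$$\sum_{l>L}\sum_{j=1}^d\frac{\bar\rho^{-l}|\chi_{l,j}|}{\gamma_j}\le\frac1\eta .$$
For this $L$, take $s,\bar w$ from (7) and put $\tilde G_l=\mathrm e^sG_lW(\vartheta\bar w)\mathrm e^{-s}$.

Since $\|\tilde G_j\|<1/\gamma_j$ for $j\le d$, the tail satisfies $\sum_{l>L}\bar\rho^{-l}\|\tilde G_l\|\le1/\eta$. For $|\lambda|=\bar\rho$, the Cauchy–Schwarz inequality and (7) give
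$$\Big\|\sum_{l\le L}\lambda^{-l}\tilde G_l\Big\|\le\Big(\sum_{l\ge1}\bar\rho^{-2l}\gamma_l^{-2}\Big)^{1/2}=\frac1{\mathrm e^\eta-1}\le\frac1\eta .$$

Finally, $\theta\le\vartheta\eta/4$. With $G(\lambda):=C(\lambda I-A_0)^{-1}B$, we conclude that
$$\sup_{|\lambda|=\bar\rho}\big\|\mathrm e^sG(\lambda)W(\theta\bar w)\mathrm e^{-s}\big\|\le\frac12. \tag{11}$$
By the bounded real lemma, $\theta\bar w$ passes the static test with $S=\mathrm e^s$. Lemma 6.1(b) completes the proof. ∎

## 9 Averaging a Certificate

We prove the first assertion of Theorem 5.3. The second then follows from Lemmas 6.1(b) and 10.1.

Let $\pi$ be a stationary distribution of $\Pi$. Let $P$ be the Karcher mean of the $P_i$ with weights $\pi$, and put
$$S=\prod_iS_i^{\pi_i},\qquad \bar w=\prod_i(w^i)^{\pi_i}\in\operatorname{geo}\mathcal W .$$
Abbreviate (3) as $M^\top X_iM\prec Y_i$, and the static test for $(P,S,\bar w)$ as $M^\top XM\prec Y$. Normalize by setting
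$$\tilde M=X^{1/2}MY^{-1/2},\qquad \tilde X_i=X^{-1/2}X_iX^{-1/2},\qquad \tilde Y_i=Y^{-1/2}Y_iY^{-1/2}.$$
We must show that $\sigma:=\|\tilde M\|<1$, and may assume $\sigma>0$.

The choice of the means gives $\sum_i\pi_i\log\tilde Y_i=0$. With $\tilde P_j=P^{-1/2}P_jP^{-1/2}$, operator concavity and stationarity give
$$\sum_i\pi_i\log\sum_j\Pi_{ij}\tilde P_j\succeq\sum_j\pi_j\log\tilde P_j=0 .$$
Hence $\sum_i\pi_i\log\tilde X_i\succeq0$.

The functions
$$f_i(t)=\log\|\tilde X_i^{t/2}\tilde M\tilde Y_i^{-t/2}\|$$
are convex by Lemma 4.1. They satisfy $f_i(0)=\log\sigma$, and $f_i(1)<0$ by (3).

Choose unit vectors with $\tilde Ma=\sigma b$ and $\tilde M^\top b=\sigma a$. Near zero we have $f_i(t)\ge\log(b^\top\tilde X_i^{t/2}\tilde M\tilde Y_i^{-t/2}a)$, with equality at $t=0$. The right derivatives thus satisfy
$$f_i'(0)\ge\tfrac12\big(b^\top(\log\tilde X_i)\,b-a^\top(\log\tilde Y_i)\,a\big).$$
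Their $\pi$-average is nonnegative. By convexity,
$$0>\sum_i\pi_if_i(1)\ge\log\sigma+\sum_i\pi_if_i'(0)\ge\log\sigma. \qquad∎$$

## 10 Synthesis of Priorities

For a set $I$ of channels, write $h(I)=\sum_{\alpha\in I}h_\alpha$. Let $\overline{\mathcal W}_h$ consist of all $w\in(0,J]^N$ such that
$$\sum_{\alpha\in I}h_\alpha\log w_\alpha\ge h(I)\log\frac{h(I)}{\mathrm e} \tag{12}$$
for every nonempty set $I$ of channels of the same kind.

**Lemma 10.1.** We have $\operatorname{geo}\mathcal W_h\subset\overline{\mathcal W}_h$. For $w\in\overline{\mathcal W}_h$, giving higher priority to smaller $w_\alpha$ produces windows of at most $\mathrm e\,w$. To check (12) for any $w$, it suffices to check the initial segments of this order.

*Proof.* Under any priority order, each member of $I$ has a window at least as large as its cumulative execution time within $I$. The left side of (12) is therefore at least $\int_0^{h(I)}\log t\,\mathrm dt$, which is the right side. The constraints are linear in $\log w$, so they extend to the geometric hull.

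Now sort by $w$, and let $I$ be the initial segment ending at $\alpha$. Since $w_\alpha$ is its largest entry, (12) implies $h(I)\le\mathrm e\,w_\alpha$.

For the last statement, let $\psi(t)$ be the minimum of the left side of (12) over fractional subsets of total execution time $t$. This function is linear between consecutive initial segments. Since $t\log(t/\mathrm e)$ is convex, it lies below $\psi$ everywhere if it does so at these points. ∎

**Proof of Corollary 5.2.** If $G\equiv0$, every order passes the static test. Otherwise, minimize
$$f(s,\log w):=\log\sup_{|\lambda|=\bar\rho}\big\|\mathrm e^sG(\lambda)W(\theta w)\mathrm e^{-s}\big\|\qquad\text{over } s\text{ and } w\in\overline{\mathcal W}_h. \tag{13}$$
This program is convex by Lemma 4.1. By (11) and Lemma 10.1, it has a feasible point with value at most $-\log2$.

At any feasible point with $f<0$, the vector $\theta w$ passes the static test. At speedup $\mathrm e/\theta$, sorting by $w$ gives windows of at most $\theta w$. Lemma 6.1(b) applies. ∎

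*Remark (Complexity).* The variable $s$ can be bounded in advance. Let $q$ be the number of terms in (2), and let $\Lambda\ge1$ bound the entries of $G(\lambda)W(\theta w)$ in (13). Put $g=\log(4q\Lambda)$.

Sort the entries of a vector $s$ satisfying (11), and shorten every gap larger than $2g$ to $g$. These gaps divide the terms into groups. The diagonal blocks of the scaled matrix are unchanged, and all other entries have modulus at most $1/(4q)$. The norm is therefore at most $3/4$.

We may thus restrict $s$ to $[0,2qg]^q$. The objective is $(2+D)$-Lipschitz in the maximum norm. The set $\log\overline{\mathcal W}_h$ contains the cube $[\log J-1,\log J]^N$, and membership is decided by sorting. The ellipsoid method [GLS88, Chapter 4] consequently finds $f<0$ with a number of $H_\infty$-norm evaluations polynomial in $q$, $\log\Lambda$ and $\log(J/\min_\alpha h_\alpha)$.

## 11 Worst-Case Examples

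### 11.1 A Family of Loops

Let $T=1$ and $\dot x_{\mathrm p}=u\in\mathbb R^N$. Each integrator has an exact actuator, an exact sensor and a sensor channel with execution time $h=1/(4N)$.

Write $p_k=x_{\mathrm p}(k)$. The two sets of readings are $p_k$ and $p_k-\delta_ku_{k-1}$, so the controller knows $\delta_ku_{k-1}$. It computes a vector $\xi_{k+1}$ and sets
$$u_{k+1}=\xi_{k+1}-p_k-u_k .$$
After a finite transient, $p_{k+1}=\xi_k$ and $u_k=\xi_k-\xi_{k-1}$.

Define
$$\phi_k=(-1)^k\xi_k,\qquad \bar\phi_k=\tfrac12(\phi_{k-1}+\phi_{k-2}),\qquad v_k=\delta_k\bar\phi_k .$$
Then $\delta_ku_{k-1}=2(-1)^{k-1}v_k$. Multiplying all signals by $(-1)^k$ preserves time invariance of a linear recursion. The controller can therefore implement any finite-memory linear recursion for $\phi_{k+1}$ and further internal variables, driven by $v_k,v_{k-1},\dots$.

After the transient, the loop state is bounded by a constant times the recent values of these variables. Conversely, every constant nonzero solution of the recursion gives a trajectory that does not decay.

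### 11.2 Proof of Theorem 5.4(a)

Take $N$ odd, $\kappa>0$, and implement
$$\phi_k=\kappa\sum_{j=0}^{N-1}(-1)^jv_{k-N-j},\qquad\text{so that}\qquad \bar\phi_k=\frac\kappa2(v_{k-N-1}+v_{k-2N-1}).$$
Then $A_0$ is nilpotent. In (2) with $D=1$, we have $G_l=\pm\frac\kappa2I$ for $l\in\{N+1,2N+1\}$, and $G_l=0$ otherwise.

Rotate the priorities by one position in each period. Every channel then has the geometric mean window $\bar w=h\,(N!)^{1/N}$. The matrices defined by
$$S_0=I,\qquad S_{k+1}=\bar w\,S_kW(w_k)^{-1}$$
are $N$-periodic. Both relevant lags are congruent to one modulo $N$, so
$$S_{k+l}G_lW(w_k)S_k^{-1}=\bar w\,G_l .$$
The scaled system thus has $\ell_2$-gain at most $\kappa\bar w$. For $\kappa<1/\bar w$, the periodic bounded real lemma gives a certificate (3) with $\bar\rho=1$. By strictness it also holds for some $\bar\rho<1$.

A fixed order at speedup $K$ gives its last channel the window $Nh/K$. If $K\le\kappa Nh$, the constant deviation $1/\kappa$ is admissible there and sustains the solution $v\equiv1$ in that channel. Finally, $\kappa Nh$ can be arbitrarily close to $N/(N!)^{1/N}$, which tends to $\mathrm e$. ∎

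### 11.3 Proof of Theorem 5.4(b)

Use $M$ independent groups of $M$ channels each, so $N=M^2$. Put $\kappa=1+1/(8M)$. In each group, the integrators carry $\phi^0,\dots,\phi^{M-1}$, and the controller implements
$$\phi^j_{k+1}=(1-\delta_{k,j})\bar\phi^{j-1}_k,\qquad \psi^j_{k+1}=\bar\psi^{j-1}_k\qquad(1\le j\le M),$$
$$\phi^0_{k+1}=\psi^0_{k+1}=\kappa(\psi^M_k-\phi^M_k).$$
Each stage averages over delays two and three. Thus $\phi_k^0$ is an average of $2^M$ terms of the form
$$\kappa\Big(1-\prod_{j=1}^M(1-\delta_{k_j,j})\Big)\phi^0_{k-l},\qquad 2M<l\le4M,\quad k-l<k_j<k. \tag{14}$$
The bracket lies between zero and $\min\{1,\sum_j\delta_{k_j,j}\}$.

**Periodic table.** Give each group in turn the $M$ highest priorities for a slot of $8M$ periods. For one group, let
$$\Theta_k=\max_{1\le l\le4M}|\phi^0_{k-l}| .$$
By (14), $\Theta_k$ grows by at most $\kappa$ within $2M$ periods, and hence by at most $\kappa^4$ within a slot.

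In the group's own slot, its windows are at most $1/(4M)$. During the second half of that slot, the bracket in (14) is therefore at most $1/4$. Over this slot, $\Theta_k$ is multiplied by at most $\kappa^5/4$.

A full cycle of $8M^2$ periods multiplies $\Theta_k$ by at most $\kappa^{5M}/4\le\mathrm e^{5/8}/4<1/2$. The table thus achieves
$$2^{-1/(8M^2)}\le1-\frac1{16M^2}.$$

**Fixed order.** At speedup $K$, the windows sum to at least $hN^2/(2K)=M^2/(8K)$. Some group therefore has a window sum of at least $M/(8K)$. With constant maximal deviations, its gain in (14) is at least
$$\kappa\big(1-\mathrm e^{-M/(8K)}\big).$$
This is at least one if $K\le M/(8\log(8M+1))$. Scaling the deviations down until the gain equals one gives a constant nonzero solution. ∎

## 12 Conclusion

We compared adaptive and fixed timing windows for linear loops with early sensing and late actuation. Up to a factor depending only on the decay margin and the Taylor order, every scheduler is matched by one window vector in the geometric hull of the platform. On a single server, a fixed priority order realizes that vector at speedup $\mathrm e$. For schedulers certified by (3), this speedup is the entire loss and cannot be reduced.

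Two questions remain open. For fixed Taylor order, the optimal exponent of $1/(1-\rho)$ lies between $1/2$ and $3$. Also, our fixed windows keep sensing and actuation apart. A corresponding result for overlapping windows would have to control the sensor–actuator cross terms of [GRU20].
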